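# A Randomized Inertial Projection Method for Lipschitz Pseudomonotone Gradient Systems: an $\widetilde O(\varepsilon^{-4/5})$ Upper Bound and an $\varepsilon^{-2/3}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial steps are often added to projection methods for pseudomonotone equations in the hope of faster convergence. We study how much can be gained when the mapping is an $L$-Lipschitz pseudomonotone gradient $\Omega=\nabla f$ on $\mathbb R^n$, both $f$ and $\Omega$ can be evaluated, and a zero lies within distance $R$ of the initial point. Let $K=LR/\varepsilon\ge2$. We give a randomized, matrix-free inertial projection method that finds $z$ with $\|\Omega(z)\|\le\varepsilon$ in $O(K^{4/5}\ln^3K)$ expected evaluations, independently of $n$. The classical bound is $O(K)$. The result holds more generally for quasiconvex functions with a Lipschitz gradient and a minimizer. We also prove that, in high dimension, every deterministic or randomized method needs at least a constant times $K^{2/3}$ evaluations. Thus acceleration is possible for pseudomonotone gradients, but the complexity $K^{1/2}$ of monotone gradients cannot be attained.

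*2020 Mathematics Subject Classification.* 90C26; 90C30; 90C60

*Keywords.* pseudomonotone equation, quasiconvex function, inertial method, projection method, oracle complexity

## 1. Introduction

Let $\Omega:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz continuous. We are concerned with the system

$$\Omega(z)=0 \tag{1}$$

when $\Omega$ is pseudomonotone, that is,

$$\Omega(y)^T(z-y)\ge0\implies\Omega(z)^T(z-y)\ge0\qquad\text{for all }y,z\in\mathbb R^n.$$

An iterative method for (1) is usually stopped when $\|\Omega(z)\|\le\varepsilon$. If $R$ is the distance from the initial point to the solution set, its dimension-free complexity is a function of

$$K=LR/\varepsilon .$$

Many matrix-free methods for (1) rest on the hyperplane projection step of Solodov and Svaiter [2], which Zhang and Zhou [3] combined with a spectral direction. Awwal et al. [1] put inertia into the spectral parameter and studied the resulting method under pseudomonotonicity. They reported a numerical gain, but no complexity bound. The usual distance estimate for projection methods gives $O(K^2)$ evaluations. The same order is known for inertial extragradient-type methods in the monotone case [4]. A logarithmic dependence on $1/\varepsilon$ is possible if the cost may grow polynomially with $n$ [5].

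Inertia originated in the gradient case $\Omega=\nabla f$, with Polyak [6] and Nesterov [7]. If such an $\Omega$ is monotone, inertial methods need $O(K^{1/2})$ evaluations [8, 9], and this order is optimal in high dimension [10].

By Karamardian's theorem [11], $\nabla f$ is pseudomonotone exactly when $f$ is pseudoconvex. Pseudoconvex functions are quasiconvex, meaning that their sublevel sets are convex. For quasiconvex $f$, Nesterov's normalized gradient method reaches $f-\min f\le LR^2/(2N)$ in $N$ steps [12, 13]. A further $N$ gradient steps produce a point with $\|\Omega\|\le LR/N$. The resulting $O(K)$ is the best earlier dimension-free bound that we know for this class. The accelerated methods of [9, 14] require quasar-convexity, with a constant that quasiconvexity does not control.

We show that the true order is neither $K^{1/2}$ nor $K$. In the following table, $\Omega=\nabla f$ is Lipschitz on $\mathbb R^n$ and has a zero, $n$ is unrestricted, and one evaluation returns both $f(z)$ and $\Omega(z)$.

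| Class | Lower bound | Upper bound |
|---|---|---|
| Monotone gradients [8–10] | $K^{1/2}$ | $K^{1/2}$ |
| Pseudomonotone gradients, from [10, 12] | $K^{1/2}$ | $K$ |
| Pseudomonotone gradients, this paper | $K^{2/3}$ (Theorem 4.4) | $K^{4/5}\ln^3K$, randomized (Theorem 3.7) |

## 2. Motivation

The method of [1] brings together inertia, hyperplane projection and pseudomonotonicity. This raises the question of whether inertia can still give a provable gain once monotonicity has been given up.

The difficulty is that the analysis of inertial methods uses the inequality $\Omega(z)^T(z-y)\ge f(z)-f(y)$. For a quasiconvex function only its sign survives:

$$f(y)\le f(z)\implies\Omega(z)^T(z-y)\ge0. \tag{2}$$

We therefore use inertia to move a separating hyperplane. Take $L=\varepsilon=1$, and suppose that a minimizer lies within distance $\rho$.

1. Run $\rho^2/d^2$ normalized gradient steps and choose one of their hyperplanes at random. With probability at least $1/2$, it passes within distance $d$ of the minimizer. Such a hyperplane can be advanced by only $O(d)$.
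2. Lower $f$ by a multiple of $g^2$, using the same method recursively.
3. Starting from the lower point, run an inertial method on a merit function that attracts the iterates towards the hyperplane. Its logarithmic term supplies the positive quantity missing from (2). After about $\rho/\sqrt{dg}$ steps, either the decrease in $f$ doubles or the hyperplane advances by $g$.

Apart from constants and logarithms, the cost obeys

$$c(\rho)\approx\frac{\rho^2}{d^2}+\frac dg\left(\frac{\rho}{\sqrt{dg}}+c(g^2)\right).$$

The choices $d\approx\rho^{3/5}$ and $g\approx\rho^{1/3}$ lead to the exponent $4/5$.

Several ingredients are known. The normalized steps come from [12]. The inner iteration is a form of linear coupling [16], with the coupling parameter found by a line search as in [9, 14]. Projecting a fixed point onto two half-spaces is Haugazeau's device, also used in [17]. The lower bound smooths a maximum of coordinate functions, as in [18], and hides it by a random rotation, as in [19, 20]. What is new is the recursive advance of a random hyperplane, together with a nonconvex maximum whose Moreau envelope remains quasiconvex.

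Section 3 presents and analyses the method, Section 4 proves the lower bound, and Section 5 lists what remains open.

## 3. Algorithm (RIPM) and its Global Complexity Results

We write $B(x,r)$ for a closed ball, $\Gamma_S$ for the projection onto a closed convex set $S$, and $[f\le s]$ for a sublevel set. Also, $t_+=\max\{t,0\}$. All constants in $O(\cdot)$ are absolute.

**Assumption 3.1.**

- *$\Omega=\nabla f$, where $f:\mathbb R^n\to\mathbb R$ is quasiconvex.*
- *$\Omega$ is Lipschitz continuous with a known constant $L>0$.*
- *The set $Z$ of minimizers of $f$ is nonempty.*

By [11], an $L$-Lipschitz pseudomonotone gradient with a zero satisfies this assumption, and $Z$ is then the solution set of (1).

**Remark 3.2.** Replacing $f$ by $x\mapsto L\varepsilon^{-2}f(\varepsilon x/L)$, we may assume that $L=\varepsilon=1$ and $\operatorname{dist}(z_0,Z)=K$. The algorithms and lemmas of this section use this scaling. In particular,

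$$|f(x+h)-f(x)-\Omega(x)^Th|\le\tfrac12\|h\|^2. \tag{3}$$

The entire computation **halts** as soon as an evaluation gives $\|\Omega(z)\|\le1$, and that point is the output. Until then, a *unit step* $x\mapsto x-\Omega(x)/\|\Omega(x)\|$ lowers $f$ by more than $1/2$.

The method uses three procedures. The number $T_0$ is a large absolute constant, fixed in Lemma 3.6.

---

**Algorithm 1: Slide**

**Input:** A closed ball $S$, points $a\in S$ and $b$, and numbers $s\ge f(b)$, $D>0$, $E\ge\Delta>0$.

**Step 0:** Set $x_1=b$, $v_1=a$, and

$$\gamma=\frac{\Delta}{10\sqrt E},\qquad J=1+\ln\left(1+\frac{\|b-a\|^2}{\gamma^2}\right),\qquad N=\left\lceil\frac{6JD}{\gamma}\right\rceil .$$

With $\delta(x)=\operatorname{dist}(x,S)$, define

$$\Phi(x)=\frac{4(f(x)-s)_+^2}{\Delta^2}+\frac1J\ln\left(1+\frac{\delta(x)^2}{\gamma^2}\right).$$

Perform Steps 1–3 for $k=1,\dots,N$.

**Step 1:** If $\Phi(v_k)\le\Phi(x_k)$, set $w_k=v_k$. Otherwise bisect the segment $[v_k,x_k]$ a total of $\lceil\log_2(8J(1+\|x_k-v_k\|^2/\gamma^2))\rceil$ times. Each time retain a half $[w',w]$, with $w'$ nearer to $v_k$, such that $\Phi(w')>\Phi(x_k)\ge\Phi(w)$. The inertial point $w_k$ is the final $w$.

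**Step 2:** If $\|\Omega(w_k)\|>2\sqrt E$, return $w_k-2\sqrt E\,\Omega(w_k)/\|\Omega(w_k)\|$ (a *drop*). Otherwise, if $\delta(w_k)\le2\gamma$, return $\Gamma_S(w_k)$ (a *hit*).

**Step 3:** Set $x_{k+1}=w_k-\frac{\gamma^2}{3}\nabla\Phi(w_k)$ and $v_{k+1}=v_k-D\gamma\nabla\Phi(w_k)$.

**Step 4:** Return the *cut*

$$H=\Big\{y:\ \sum_{k=1}^N(f(w_k)-s)_+\,\Omega(w_k)^T(w_k-y)\ge0\Big\}.$$

---

**Algorithm 2: Push$(x,\rho,T)$**

**Input:** A point $x$ and numbers $\rho\ge8T_0$, $0<T\le\rho^2$.

**Step 0:** Set

$$d=\frac{\rho^{3/5}}{1000},\quad g=\frac{\rho^{1/3}}{10},\quad N_0=\Big\lceil\frac{\rho^2}{d^2}\Big\rceil,\quad M=\Big\lfloor\frac{3d}g\Big\rfloor+1,\quad r_j=\frac{\rho^2}d+jg,\quad D=2\sqrt{r_0g}.$$

**Step 1:** Set $y_1=x$. For $i=1,\dots,N_0$, compute $u_i=\Omega(y_i)/\|\Omega(y_i)\|$ and $y_{i+1}=y_i-\rho N_0^{-1/2}u_i$. Let $b_0$ be a point of least value among $y_1,\dots,y_{N_0}$.

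**Step 2:** Draw $I$ uniformly from $\{1,\dots,N_0\}$, independently of all earlier draws. Set $a_0=y_I$ and $o=y_I+r_0u_I$. Perform Steps 3–5 for $j=0,\dots,M-1$.

**Step 3:** Set $b=\text{Descend}(b_j,\rho^{2/3})$.

**Step 4:** If $f(b)\le f(x)-T$, return $b$. Otherwise call Slide with the current $b$, the above $D$, and

$$S=B(o,r_j),\qquad a=a_j,\qquad s=f(b),\qquad\Delta=E=f(b_j)-f(b).$$

After a drop, replace $b$ by the returned point and repeat Step 4.

**Step 5:** After a cut $H$, put $W_j=\{y:(a_j-o)^T(y-a_j)\ge0\}$ and

$$p=\Gamma_{W_j\cap H}(o),\qquad a_{j+1}=o+r_{j+1}\frac{p-o}{\|p-o\|},\qquad b_{j+1}=b.$$

**Step 6:** Return $b_M$.

---

**Algorithm 3: Descend$(x,T)$**

**Input:** A point $x$ and a number $T\ge1$.

**Step 0:** If $T\le T_0$, take $\lceil2T\rceil$ unit steps from $x$ and return the last point.

**Step 1:** Set $b=\text{Push}(x,8T,T)$. If $f(b)\le f(x)-T$, return $b$.

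**Step 2:** Set $\ell=\lceil\frac14\log_2T\rceil$, $\Delta=2^{-\ell}T$, $c_0=x$ and $\sigma_0=f(b)$. For $i=0,\dots,\ell-1$, do the following. If $f(c_i)\le\sigma_i$, go to Step 1. Otherwise call Slide with these $b$ and $\Delta$, and

$$D=2^{-i}4T,\quad S=B(c_i,D),\quad a=c_i,\quad s=\tfrac12(\sigma_i+f(c_i)),\quad E=2T.$$

- After a drop, return the point found.
- After a hit, let $c_{i+1}$ be the point found and set $\sigma_{i+1}=\sigma_i$.
- After a cut, set $c_{i+1}=c_i$ and $\sigma_{i+1}=s$.

**Step 3:** Take $\lceil6\Delta\rceil$ unit steps from $c_\ell$, then go to Step 1.

---

**Algorithm 4: Randomized Inertial Projection Method (RIPM)**

For $i=0,1,2,\dots$, run $\text{Push}(z_0,\rho_i,\rho_i^2)$ with $\rho_i=2^i\,8T_0$, until the computation halts.

---

**Remark 3.3.** RIPM does not need to know $R$. Its projections are onto balls and intersections of two half-spaces, so they have closed forms. If $I$ is drawn in advance and the sum defining $H$ is accumulated, each level of the recursion stores a bounded number of vectors.

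**Lemma 3.4.** *Let Assumption 3.1 hold. Unless the computation halts, Slide ends in one of three ways.*

*(a) A drop returns a point with $f\le s-E$.*

*(b) A hit returns a point of $S$ with $f<s+\Delta$.*

*(c) A cut returns a half-space $H\supset[f\le s]$ that contains no point $y$ with $\|y-a\|\le D$ and $\delta(y)\le\gamma$.*

*Proof.* The function $\Phi$ is nonnegative and continuously differentiable, with

$$\nabla\Phi(w)=\frac{8(f(w)-s)_+}{\Delta^2}\,\Omega(w)+\frac{2(w-\Gamma_S(w))}{J(\gamma^2+\delta(w)^2)}. \tag{4}$$

We use that $\gamma^2\le\Delta/100\le E/100$, and that $\Phi(w)\le1$ implies $f(w)\le s+\Delta/2$.

***Claim 1:*** *If $\Phi(w)\le1$ and $\|\Omega(w)\|\le2\sqrt E$, then $\|\nabla\Phi(w)\|\le2/\gamma$ and*

$$\Phi(w+h)\le\Phi(w)+\nabla\Phi(w)^Th+\frac{3\|h\|^2}{2\gamma^2}\qquad\text{for }\|h\|\le\gamma. \tag{5}$$

The two terms in (4) have norms at most $0.8/\gamma$ and $1/\gamma$, which gives the first assertion.

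Put $\psi(t)=4t_+^2$, $t=(f(w)-s)/\Delta$ and $\eta=(f(w+h)-f(w))/\Delta$. Then $0\le\psi'(t)\le4$ and $\psi(t+\eta)\le\psi(t)+\psi'(t)\eta+4\eta^2$. By (3),

$$\eta\le\frac{\Omega(w)^Th}{\Delta}+\frac{\|h\|^2}{200\gamma^2},\qquad|\eta|\le\frac{\|h\|}{4\gamma}.$$

So the first term of $\Phi$ exceeds its linearization by at most $\|h\|^2/(2\gamma^2)$. For the second term, use $\delta(w+h)^2\le\|w+h-\Gamma_S(w)\|^2$ and the concavity of the logarithm. These bound its excess by $\|h\|^2/\gamma^2$, and (5) follows.

***Claim 2:*** *All points $w_k$ satisfy $\Phi(w_k)\le1$. Whenever Step 3 is reached,*

$$\Phi(x_{k+1})\le\Phi(x_k)-\frac{\gamma^2}6\|\nabla\Phi(w_k)\|^2,\qquad\nabla\Phi(w_k)^T(w_k-v_k)\le\frac1{5J}. \tag{6}$$

We have $\Phi(x_1)\le1$, since $f(b)\le s$ and $a\in S$. Suppose that $\Phi(x_k)\le1$. Step 1 ensures $\Phi(w_k)\le\Phi(x_k)$. If Step 3 is reached, Claim 1 applies at $w_k$ and shows that $\|x_{k+1}-w_k\|\le\gamma$. Then (5) gives the first inequality, which continues the induction.

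The second inequality is trivial if $w_k=v_k$. Otherwise let $i$ be the number of bisections. The vector $h=w'-w_k=-2^{-i}(x_k-v_k)$ has norm at most $\gamma$, and $\Phi(w')>\Phi(w_k)$. By (5),

$$\nabla\Phi(w_k)^T(x_k-v_k)\le\frac32\,2^{-i}\frac{\|x_k-v_k\|^2}{\gamma^2}\le\frac1{5J}.$$

Since $w_k-v_k$ is a multiple of $x_k-v_k$ by a factor in $[0,1]$, Claim 2 follows.

By (3) and Claim 2, a drop has value at most $s+\Delta/2-2E\le s-E$. A hit has value at most $s+\Delta/2+4\gamma\sqrt E+2\gamma^2<s+\Delta$. This proves (a) and (b).

Suppose now that Step 4 is reached. Only points with $f(w_k)>s$ contribute to $H$, so (2) gives $[f\le s]\subset H$. Let $\|y-a\|\le D$ and $\delta(y)\le\gamma$. By (6), $\sum_k\|\nabla\Phi(w_k)\|^2\le6/\gamma^2$. Expanding $\|v_{k+1}-y\|^2$ and summing gives

$$\sum_{k=1}^N\nabla\Phi(w_k)^T(v_k-y)\le\frac{D^2}{2D\gamma}+\frac{D\gamma}2\cdot\frac6{\gamma^2}=\frac{7D}{2\gamma}. \tag{7}$$

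Since $\delta$ is convex and $\delta(w_k)>2\gamma$,

$$\frac{2(w_k-\Gamma_S(w_k))^T(w_k-y)}{J(\gamma^2+\delta(w_k)^2)}\ge\frac{2\delta(w_k)(\delta(w_k)-\gamma)}{J(\gamma^2+\delta(w_k)^2)}\ge\frac4{5J}. \tag{8}$$

Combining (4) with (6)–(8), we obtain

$$\frac8{\Delta^2}\sum_{k=1}^N(f(w_k)-s)_+\,\Omega(w_k)^T(w_k-y)\le\frac{7D}{2\gamma}-\frac{3N}{5J}<0 .$$

Hence $y\notin H$. In particular $a\notin H$, while $b\in H$, so $H$ is a half-space. □

**Lemma 3.5.** *Let Assumption 3.1 hold. Suppose that each call in Step 3 of Push almost surely halts or returns a point with $f(b)\le f(b_j)-\rho^{2/3}$. Then Push is well defined and calls Slide at most $1+2\log_2\rho$ times for each $j$. With probability at least $1/2$, it halts or returns a point $b$ such that*

$$f(b)\le f(x)-T\qquad\text{or}\qquad f>f(b)\ \text{ on }B(x,\rho). \tag{9}$$

*Proof.* ***Claim 1:*** *For every $j$ reached, $\|a_j-o\|=r_j$ and $[f\le f(b_j)]\subset W_j$.*

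Here $W_M$ is defined by the same formula as the other $W_j$. For $j=0$ the claim follows from (2), since $f(b_0)\le f(y_I)$. Assume it for some $j<M$.

Every call of Slide in Step 4 has $\rho^{2/3}\le\Delta<T\le\rho^2$, and hence $\gamma=\sqrt\Delta/10\ge g$. A drop at least doubles $\Delta$, which bounds the number of calls. A hit would give a point of $B(o,r_j)$ with $f<f(b_j)$. By continuity, that point would be interior to $W_j$. The interior of $W_j$ does not meet $B(o,r_j)$, so hits do not occur.

Suppose that a cut $H$ is returned. As $r_M\le2r_0$, every $y\in W_j\cap B(o,r_{j+1})$ satisfies

$$\|y-a_j\|^2\le r_{j+1}^2-r_j^2\le D^2,\qquad\operatorname{dist}(y,B(o,r_j))\le g\le\gamma .$$

By Lemma 3.4(c), $W_j\cap H$ does not meet $B(o,r_{j+1})$. It contains the nonempty set $[f\le f(b_{j+1})]$, so $p$ exists and $\|p-o\|>r_{j+1}$. The projection inequality $(p-o)^T(y-p)\ge0$ for $y\in W_j\cap H$ now gives $W_j\cap H\subset W_{j+1}$. This proves Claim 1.

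Let $\widehat z$ minimize $f$ on $B(x,\rho)$. If $f(\widehat z)>f(b_0)$, any returned point satisfies (9). Assume therefore that $f(\widehat z)\le f(b_0)$.

***Claim 2:*** *With probability at least $1/2$, $\|\widehat z-o\|<r_M$.*

By (2), the numbers $\mu_i=u_i^T(y_i-\widehat z)$ are nonnegative. Moreover,

$$\|y_{i+1}-\widehat z\|^2=\|y_i-\widehat z\|^2-2\rho N_0^{-1/2}\mu_i+\rho^2/N_0 .$$

Therefore $\|y_i-\widehat z\|^2\le2\rho^2$ for all $i$, and the mean of the $\mu_i$ is at most $\rho N_0^{-1/2}\le d$. With probability at least $1/2$ we have $\mu_I\le2d$. In that event,

$$\|\widehat z-o\|^2=r_0^2+2r_0\mu_I+\|y_I-\widehat z\|^2\le r_0^2+6r_0d\le(r_0+3d)^2<r_M^2 ,$$

which proves Claim 2.

If this event occurs and Step 6 is reached, then $\widehat z\notin W_M$. Claim 1 gives $f(\widehat z)>f(b_M)$, which is the second alternative in (9). A return in Step 4 gives the first. □

**Lemma 3.6.** *There are absolute constants $T_0$ and $A$ such that the following holds under Assumption 3.1. For all $x$ and $T\ge1$, Descend$(x,T)$ almost surely halts or returns a point $x'$ with*

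$$f(x')\le f(x)-T,\qquad\|x'-x\|\le3T^3, \tag{10}$$

*and it uses at most $AT^{4/5}\ln^3(eT)$ evaluations in expectation. Moreover, Push$(x,\rho,T)$ uses $O(\rho^{4/5}\ln^3\rho)$ evaluations in expectation.*

*Proof.* For $T\le T_0$, the assertions about Descend follow from Remark 3.2 if $A\ge4T_0$. For $T>T_0$, the recursive calls have parameter $(8T)^{2/3}\le T/2$, so we may argue by induction. Each requirement below that $T_0$ be large is independent of $A$.

***Claim 1:*** *Suppose that the assertions about Descend hold for the parameter $\rho^{2/3}$. Consider one run of Push$(x,\rho,T)$, followed by Steps 2–3 of Descend if it was called from there. Outside recursive calls, this uses $O(\rho^{4/5}\ln^3\rho)$ evaluations. Any returned point lies in $B(x,6\rho^{7/3})$.*

By Lemma 3.5, Push makes $O(\rho^{4/15}\ln\rho)$ calls of Slide, each with $D/\gamma\le D/g=O(\rho^{8/15})$. Step 2 of Descend makes $O(\ln\rho)$ calls. There $\rho=8T$ and $T^{3/4}/2\le\Delta\le T^{3/4}$, so $\gamma\ge T^{1/4}/30$ and $D/\gamma=O(\rho^{3/4})$. Step 3 of Descend takes $O(\rho^{3/4})$ unit steps. For large $T_0$, every call of Slide has $\gamma\ge1$ and $D,\sqrt E\le\rho$.

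As long as the points handled by Slide lie in $B(x,\rho^3)$, both $J$ and the number of bisections are $O(\ln\rho)$. The calls then make $O(\rho^{4/5}\ln^2\rho)$ iterations in total, which is at most $\rho$ for large $T_0$. Each iteration uses $O(\ln\rho)$ evaluations.

It remains to check that the points stay in this ball. For large $T_0$ we have three bounds.

- The points $y_i$ and $a_j$ are within $O(\rho^{7/5})$ of $x$, and hence within $\rho^2$.
- An iteration of Slide forms convex combinations and takes steps of length at most $2\rho$, by Claim 1 of Lemma 3.4.
- Each of the $M\le\rho^{1/3}$ recursive calls moves its input by at most $3\rho^2$.

By induction along the run, the distance from $x$ never exceeds $\rho^2+2\rho^2+3\rho^{7/3}\le6\rho^{7/3}<\rho^3$. This proves Claim 1.

Now let $T>T_0$ and $\rho=8T$. A *pass* starts at Step 1 of Descend and lasts until the procedure ends or goes back to that step.

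***Claim 2:*** *Each pass halts or returns with probability at least $1/2$, and every returned point satisfies (10).*

In Step 2 we have $f(b)\le\sigma_i<s<f(c_i)$, so the input of Slide is admissible. Also $f(c_{i+1})\le f(c_i)+\Delta$, and hence $s\le f(x)+\ell\Delta\le f(x)+T$. A drop therefore has value at most $s-2T\le f(x)-T$. The distance bound in (10) follows from Claim 1 when $T_0$ is large.

By Lemma 3.5, it now suffices to show that the computation halts if $f(b)>f(x)-T$ and $f>f(b)$ on $B(x,8T)$. In that case we claim that, for each $i$ reached,

$$f>\sigma_i\ \text{ on }B(c_i,2^{-i}8T),\qquad f(c_i)-\sigma_i\le2^{-i}T+2\Delta . \tag{11}$$

This is true for $i=0$. After a hit, the new ball lies in the old one, and the new difference is at most half the old difference plus $\Delta$. After a cut, Lemma 3.4(c) gives $f>s$ on $S$, and the difference is halved. So (11) holds by induction. In particular, Step 2 does not go back to Step 1.

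Unless a drop has already ended the procedure, we reach $i=\ell$ with $f>\sigma_\ell\ge f(c_\ell)-3\Delta$ on $B(c_\ell,8\Delta)$. The unit steps of Step 3 remain in this ball. If the computation did not halt, they would lower $f$ by more than $3\Delta$, a contradiction. This proves Claim 2.

The passes use independent random draws, so pass number $i$ is started with probability at most $2^{1-i}$. For large $T_0$ we have $M\le0.031\rho^{4/15}$. The expected cost of Descend is therefore at most

$$2\left(C\rho^{4/5}\ln^3\rho+0.031\,\rho^{4/15}A\rho^{8/15}\ln^3(eT)\right)\le\left(C'+\frac A2\right)T^{4/5}\ln^3(eT),$$

where $C$ and $C'$ are absolute. Taking $A=\max\{2C',4T_0\}$ closes the induction. The bound for Push follows from Claim 1 and the bound for its $M$ recursive calls. □

**Theorem 3.7.** *Let Assumption 3.1 hold, let $\varepsilon>0$, and put $K=L\operatorname{dist}(z_0,Z)/\varepsilon$. Then RIPM almost surely finds a point with $\|\Omega(z)\|\le\varepsilon$. The expected number of evaluations of $(f,\Omega)$ is at most*

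$$C(1+K)^{4/5}\ln^3(2+K),$$

*where $C$ is an absolute constant.*

*Proof.* Use the scaling of Remark 3.2, and let $i_0$ be the least index with $\rho_{i_0}\ge K$. For $i\ge i_0$, the ball $B(z_0,\rho_i)$ contains a minimizer, and $f(z_0)-\min f\le K^2/2<\rho_i^2$. Both alternatives in (9) are thus impossible. By Lemmas 3.5 and 3.6, each such run of Push halts with probability at least $1/2$. The expected cost is at most a constant times

$$\sum_{i\ge0}2^{-(i-i_0)_+}\rho_i^{4/5}\ln^3\rho_i=O\big(\rho_{i_0}^{4/5}\ln^3\rho_{i_0}\big),$$

because $2^{4/5}<2$. Finally, $\rho_{i_0}\le\max\{8T_0,2K\}$. □

**Corollary 3.8.** *Let Assumption 3.1 hold. Suppose that $\|\Omega(z)\|\ge\mu\operatorname{dist}(z,Z)$ for all $z$, with $0<\mu\le L$, and put $\kappa=L/\mu$. For $0<\varepsilon<\|\Omega(z_0)\|$, a restarted RIPM that does not know $\mu$ reaches $\|\Omega(z)\|\le\varepsilon$ in*

$$O\left(\kappa^{4/5}\ln^3(2\kappa)\,\left\lceil\log_2\frac{\|\Omega(z_0)\|}\varepsilon\right\rceil\right)$$

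*expected evaluations.*

*Proof.* Obtain $z_{k+1}$ by running RIPM from $z_k$ with tolerance $\|\Omega(z_k)\|/2$. Each run has $K\le2\kappa$. □

The corollary covers Lipschitz strongly pseudomonotone gradients with a zero. It also covers functions that satisfy both Assumption 3.1 and the Polyak–Łojasiewicz inequality. Without quasiconvexity, that inequality admits a lower bound linear in $\kappa$ [15].

## 4. A Worst-Case Test Problem

We now construct pseudomonotone gradient systems on which no method attains the order $K^{1/2}$.

**Problem 4.1.** Let $m\ge1$ be an integer and put

$$N=m^2,\qquad\bar t=4N+3,\qquad R_0=8m^{5/2},\qquad\Lambda=\bar t+4\sqrt m\,R_0,\qquad\bar R=\frac\Lambda{\sqrt m}+2\sqrt m .$$

Define the odd increasing functions

$$p(t)=\int_0^t\left(m^{-1/2}+e^{-|\tau|/(4m)}\right)d\tau,\qquad q=p^{-1}.$$

For orthonormal vectors $U_1,\dots,U_N\in\mathbb R^n$ and $1\le k\le N$, set

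$$F_k(w)=\max\Big\{-\bar t,\ \ 2\sqrt m\,\|w\|-\Lambda,\ \ \max_{1\le j\le k}\big(-4j-q(U_j^Tw)\big)\Big\},$$

$$f_k(z)=\min_w\Big\{F_k(w)+\tfrac12\|z-w\|^2\Big\}. \tag{12}$$

The test problem is $f=f_N$, $\Omega=\nabla f$, with initial point $z_0=0$.

The functions $p$ and $q$ are continuously differentiable. Away from $0$,

$$p'\ge m^{-1/2},\qquad|p''|\le\frac{p'}{4m},\qquad0<q'\le\sqrt m,\qquad|q''|\le\frac14 . \tag{13}$$

Since $e^{-t}\ge1-t$, we also have $p'\ge1$ on $[-4,4]$. Consequently,

$$q(t)\le t\ \text{ on }[0,4],\qquad q'(t)\le1+|t|/4\ \text{ on }\mathbb R. \tag{14}$$

**Lemma 4.2.** *In Problem 4.1, $\Omega$ is $1$-Lipschitz and pseudomonotone, and has a zero in $B(0,R_0)$. If the minimizer $w$ in (12), with $k=N$, satisfies $F_N(w)>-\bar t$, then*

$$\|\Omega(z)\|>\frac1{5\sqrt m}. \tag{15}$$

*Proof.* By (13), $F_k$ is $2\sqrt m$-Lipschitz and $G_k=F_k+\frac12\|\cdot\|^2$ is $\frac34$-strongly convex. Writing $G_k^*$ for the convex conjugate, we have $f_k=\frac12\|\cdot\|^2-G_k^*$. Hence the minimizer in (12) is $w=\nabla G_k^*(z)$, and $\nabla f_k(z)=z-w$.

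Two such pairs satisfy $(z-z')^T(w-w')\ge\frac34\|w-w'\|^2$. Expanding $\|(z-w)-(z'-w')\|^2$ shows that $\nabla f_k$ is $1$-Lipschitz.

The optimality condition for (12) is

$$z-w=2\sqrt m\,\lambda_0\frac w{\|w\|}-\sum_{j=1}^k\lambda_j\,q'(U_j^Tw)\,U_j . \tag{16}$$

The multipliers are nonnegative and vanish for pieces that do not attain the maximum. Their sum is at most $1$, and equals $1$ if $F_k(w)>-\bar t$. The first term is omitted if $\lambda_0=0$, and $\lambda_0>0$ implies $\|w\|\ge2R_0$. In all cases, $\|z-w\|\le2\sqrt m$.

***Claim 1:*** *The function $f$ is quasiconvex.*

By the last bound, $f(z)\le s$ exactly when there are $w$ and $\tau\in[0,2\sqrt m]$ with $\|z-w\|\le\tau$ and $F_N(w)\le s-\tau^2/2$. The latter inequality is equivalent to

$$\frac{\tau^2}2\le s+\bar t,\qquad2\sqrt m\,\|w\|+\frac{\tau^2}2\le s+\Lambda,\qquad p\Big(\frac{\tau^2}2-s-4j\Big)\le U_j^Tw\quad(1\le j\le N).$$

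The function $\tau\mapsto p(\tau^2/2-s-4j)$ is continuously differentiable. Except at one point at most, its second derivative on $[0,2\sqrt m]$ is

$$p'+\tau^2p''\ge p'\Big(1-\frac{\tau^2}{4m}\Big)\ge0 .$$

All the constraints are therefore convex in $(z,w,\tau)$. The set $[f\le s]$ is a linear image of a convex set, which proves Claim 1.

***Claim 2:*** *If $F_N(w)>-\bar t$, then (15) holds.*

Put $t=-F_N(w)$, $\xi_0=2\sqrt m\,\lambda_0$, $\xi_j=\lambda_jq'(U_j^Tw)$ and $\xi=(\xi_1,\dots,\xi_N)$. If $j\ge1$ and $\lambda_j>0$, then

$$U_j^Tw=p(t-4j)\le p(4N)\le8m^{3/2}.$$

Thus $\sum_{j\ge1}\xi_jU_j^Tw\le R_0\|\xi\|$. Since $\|w\|\ge2R_0$ whenever $\xi_0>0$, (16) gives

$$\|\Omega(z)\|^2\ge\xi_0^2+\|\xi\|^2-\xi_0\|\xi\|\ge\tfrac12(\xi_0^2+\|\xi\|^2).$$

On the other hand, the multipliers sum to $1$, that is,

$$1=\frac{\xi_0}{2\sqrt m}+\sum_{j=1}^N\xi_j\,p'(t-4j).$$

Summing two geometric series gives

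$$\sum_{j=1}^Np'(t-4j)^2\le\frac{2N}m+2\sum_{j\in\mathbb Z}e^{-|t-4j|/(2m)}\le2m+2(2+m)\le8m .$$

By the Cauchy–Schwarz inequality, $\xi_0^2+\|\xi\|^2\ge1/(9m)$. Hence $\|\Omega(z)\|^2\ge1/(18m)$, which proves Claim 2.

The point $\widehat z=\sum_jp(\bar t-4j)U_j$ has norm at most $R_0$ and satisfies $F_N(\widehat z)=-\bar t$. Since $-\bar t\le f\le F_N$, it minimizes $f$. Conversely, if $\Omega(z)=0$, then $w=z$, and Claim 2 gives $f(z)=-\bar t$. So every zero is a minimizer.

Finally, suppose that $f(y)<f(z)$. Then $\Omega(z)\ne0$, and $f(y+\eta\Omega(z))<f(z)$ for small $\eta>0$. Claim 1 and (2) give $\Omega(z)^T(y-z)<0$. Thus $f$ is pseudoconvex, and $\Omega$ is pseudomonotone by [11]. □

**Lemma 4.3.** *Let $1\le k\le N$. Suppose that either $\|z\|\ge\bar R$, or $|U_j^Tz|\le1$ for all $j\ge k$. Then $f(z)=f_k(z)$, $\Omega(z)=\nabla f_k(z)$, and (15) holds.*

*Proof.* Let $w$ be the minimizer in (12) for $f_k(z)$. It suffices to show that

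$$F_N(w)=F_k(w)>-\bar t. \tag{17}$$

Indeed, $F_N\ge F_k$, so (17) makes $w$ the minimizer for $f_N(z)$ as well, and Lemma 4.2 applies.

If $\|z\|\ge\bar R$, then $\|w\|\ge\Lambda/\sqrt m$. The piece $2\sqrt m\|w\|-\Lambda$ is then at least $\sqrt m\|w\|$, which exceeds every other piece of $F_N$. So (17) holds.

In the other case, (16) gives a number $\theta\ge0$ such that

$$(1+\theta)U_k^Tw=U_k^Tz+\lambda_kq'(U_k^Tw),\qquad(1+\theta)U_j^Tw=U_j^Tz\quad(j>k).$$

If $U_k^Tw>0$, the first equation and (14) give $U_k^Tw\le2+U_k^Tw/4$. So in any case $U_k^Tw\le8/3$, and

$$F_k(w)\ge-4k-8/3>-\bar t .$$

For $j>k$, the second equation gives $|U_j^Tw|\le1$. The corresponding piece is therefore at most $-4j+1\le-4k-3$. This proves (17). □

In the next theorem, a method may choose its points anywhere in $\mathbb R^n$, using all previous answers and its own random choices. Its output counts as an evaluated point.

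**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $L,R,\varepsilon>0$ satisfy $K=LR/\varepsilon\ge40$, and let $n\ge CK^3$. For every deterministic or randomized method that evaluates $(f,\nabla f)$, there is an $L$-Lipschitz pseudomonotone gradient $\Omega=\nabla f$ on $\mathbb R^n$, with a zero in $B(0,R)$, such that with probability at least $1/2$ all of the first $\lceil K^{2/3}/50\rceil$ evaluated points satisfy $\|\Omega(z)\|>\varepsilon$.*

*Proof.* Let $m=\lfloor(K/40)^{1/3}\rfloor$, so that $N=m^2\ge K^{2/3}/50$. For $f$ as in Problem 4.1 and $\alpha=5\sqrt m\,\varepsilon/L$, consider $z\mapsto L\alpha^2f(z/\alpha)$. Its gradient is $L$-Lipschitz and pseudomonotone, with a zero of norm at most $\alpha R_0=40m^3\varepsilon/L\le R$. The threshold in (15) becomes $\varepsilon$. It is therefore enough to prove (15) for the first $N$ points evaluated on Problem 4.1.

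Since $N^2\bar R^2=O(m^9)$, we can choose $C$ so that $n\ge N+2N^2\bar R^2$. Draw the orthonormal frame $U=(U_1,\dots,U_N)$ uniformly, and fix the random choices of the method.

Consider an auxiliary run in which the $k$th point $z_k$ is answered with $(f_k(z_k),\nabla f_k(z_k))$. In this run, $z_k$ depends only on $U_1,\dots,U_{k-1}$. Given these vectors, each $U_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Markov's inequality gives

$$\Pr\big(\|z_k\|<\bar R\ \text{ and }\ |U_j^Tz_k|>1\big)\le\frac{\bar R^2}{n-N}.$$

There are at most $N^2$ pairs $(k,j)$. So with probability at least $1/2$, the hypothesis of Lemma 4.3 holds at every $z_k$.

On this event, induction on $k$ shows that the auxiliary run coincides with the true run, and all $N$ points satisfy (15). Averaging over the random choices of the method gives a fixed frame $U$ for which the same conclusion holds with probability at least $1/2$. □

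## 5. Conclusions

For Lipschitz pseudomonotone gradient systems on $\mathbb R^n$, with the potential available, the dimension-free randomized complexity lies between constant multiples of $K^{2/3}$ and $K^{4/5}\ln^3K$. Inertia combined with hyperplane projection therefore gives a polynomial gain over the classical order $K$. Weakening monotonicity to pseudomonotonicity also has a polynomial cost that no method can avoid.

The exact exponent in $[2/3,4/5]$ is not determined here. We do not know whether a deterministic method can attain an exponent below $1$; randomness enters RIPM only through the choice of the hyperplane in Step 2 of Push. The upper bound uses values of $f$, and it does not cover nongradient mappings or the convex constraints of [1]. Its constants have not been optimized, and we make no claim about numerical performance.
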